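# Min-Max Multiway Cut from a Single Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Svitkina and Tardos that MIN-MAX MULTIWAY CUT has an $O(\log^3 n)$-approximation algorithm on general graphs, and an $O(\log^2 n)$-approximation algorithm on graphs that exclude a fixed minor. Both bounds follow from one deterministic algorithm, whose ratio is at most $8\ln(n+1)+4$ on every undirected graph with $n$ nodes and nonnegative capacities. The algorithm solves one linear program and rounds it by growing balls. The only outside fact needed for this result is that linear programs can be solved in polynomial time.

## 1 Introduction

An instance of MIN-MAX MULTIWAY CUT consists of an undirected graph $G=(V,E)$ on $n$ nodes, rational edge capacities $c(e)\ge 0$, and $k\ge 2$ terminals $x_1,\dots,x_k\in V$. We write $c(A,A')$ for the total capacity of the edges joining two disjoint sets, and call $\delta(S)=c(S,V\setminus S)$ the *capacity* of the set $S$. A *multiway cut* partitions $V$ into sets $S_1,\dots,S_k$ with $x_i\in S_i$. We look for one that minimizes $\max_i\delta(S_i)$, and denote the optimal value by $B^*$.

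Svitkina and Tardos [11] introduced the problem as a model for placing data on servers. The terminals are the servers, and $\delta(S_i)$ is the traffic that server $i$ must handle. The classical multiway cut problem [3] minimizes the total traffic instead, and its solutions may concentrate that traffic on one server.

The main theorem of [11] gives a ratio of $O(\log^3 n)$ in general, and $O(\log^2 n)$ when a fixed minor is excluded. Its proof covers the graph in $O(\log n)$ rounds, using the algorithm of Feige and Krauthgamer [4] for cuts of prescribed size as a subroutine. Substituting Räcke's tree decompositions [10] improves the general bound to $O(\log^2 n)$. Bansal et al. [1] obtained $O(\sqrt{\log n\log k})$ in general and $O(1)$ with a fixed excluded minor. They round a relaxation of small-set expansion using orthogonal or LP separators, build a cover by multiplicative weight updates, and then sample and repair a partition. Each of these proofs rests on a substantial algorithm for finding a cut subject to a size constraint.

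**Our results.** We show that no such algorithm is needed. In Section 2 we obtain a deterministic $(8\ln(n+1)+4)$-approximation for all graphs, which implies both parts of the theorem of [11]. There is no guessing of the optimum, no reweighting of nodes, and no separate argument for excluded minors. The contribution is the simplicity of the proof: we do not improve the ratios of [1], and we do not treat the variant in [11] with a separate bound for each terminal.

The one new ingredient is the relaxation. It asks for a metric of small total length in which the balls around *every* node, terminal or not, have small capacity on average. The rounding steps are known:

- Region growing is due to Leighton and Rao [9] and to Garg, Vazirani and Yannakakis [5].
- Replacing an expensive part by a cheap superset, and later merging parts, is the plan of Bansal et al. [1], whose work is the closest to ours.
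- Kalhan, Makarychev and Zhou [7] find a cheap set around each node by thresholding a separate linear program for that node, in a clustering problem where the number of parts is unrestricted.
- Uncrossing is used in [11], and we follow the formulation of Chandrasekaran and Wang [2].
- The final packing is list scheduling [6]. A similar step appears in the algorithm for trees in [11].

## 2 Min-Max Multiway Cut in General Graphs

### 2.1 Linear Programming Relaxation

It helps to see first why the usual relaxation fails. Take a star with unit capacities whose $k$ leaves are the terminals. Whichever terminal receives the center has capacity $k-1$. However, as noted in [11], splitting the center evenly among the terminals gives each of them fractional capacity less than 2. The relaxation misses the fact that the part containing the *center* is always expensive. We therefore constrain the part containing $v$, for every node $v$.

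By a *metric* on $V$ we mean a symmetric nonnegative function $d$ that satisfies $d(v,v)=0$ and the triangle inequality. Distinct nodes may be at distance zero.

**Definition 1.** *The* metric relaxation *is the problem of minimizing $B$ over all numbers $B$ and metrics $d$ on $V$ such that*

$$d(x_i,x_j)=1\qquad\text{for all } i\ne j, \tag{1}$$

$$\sum_{(u,w)\in E}c(u,w)\,d(u,w)\le kB/2, \tag{2}$$

$$\sum_{(u,w)\in E}c(u,w)\,\bigl|d(v,u)-d(v,w)\bigr|\le B\qquad\text{for all } v\in V. \tag{3}$$

With an extra variable bounding each absolute value from above, this is a linear program of polynomial size.

To see that it is a relaxation, take an optimal multiway cut, and set $d(u,w)=0$ when $u$ and $w$ share a part and $d(u,w)=1$ otherwise. Then (1) holds, the left side of (2) is $\frac12\sum_i\delta(S_i)$, and the left side of (3) is the capacity of the part containing $v$. So this metric is feasible with $B=B^*$.

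From now on $(d,B)$ is an optimal solution, so $B\le B^*$. If $B=0$, then by (2) every edge of positive capacity has length zero. By (1), no path of such edges joins two terminals, and the connected components of these edges give a multiway cut of value zero. We therefore assume $B>0$.

### 2.2 Approximation Algorithm

The idea is to cut $V$ into pieces that are cheap both in total and individually, and then distribute them among the terminals. Constraint (2) yields regions of small radius and small total capacity. One region may still be expensive, but constraint (3) yields a cheap ball that contains it. Taking the cheaper of the region and the ball gives both guarantees at once.

Let $D(v,r)=\{u\in V: d(v,u)\le r\}$, and put $W=kB/2$. For $P\subseteq U\subseteq V$, define

$$\operatorname{vol}_U(P)=\frac Wn+\sum_{\substack{(u,w)\in E:\ u,w\in U\\ \{u,w\}\cap P\neq\emptyset}}c(u,w)\,d(u,w).$$

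The algorithm appears in Figure 1.

---

1. Solve the metric relaxation.
2. Set $U=V$. While $U\ne\emptyset$:
   - Pick any $v\in U$. Among the sets $P=U\cap D(v,r)$ with $0\le r\le\frac14$, choose one that minimizes $c(P,U\setminus P)/\operatorname{vol}_U(P)$.
   - Record $P$ as a *region* with center $v$, and delete it from $U$.
3. For each region $P$, with center $v$, find a ball $D$ of least capacity among the balls $D(v,r)$ with $\frac14\le r<\frac12$. Create a *piece* equal to whichever of $P$ and $D$ has smaller capacity.
4. Consider each pair of pieces $Q,Q'$ once. If $\delta(Q\setminus Q')\le\delta(Q)$, replace $Q$ by $Q\setminus Q'$. Otherwise replace $Q'$ by $Q'\setminus Q$.
5. Give each terminal the piece that contains it. Then give the remaining pieces, one at a time, to a terminal of least *load*, where the load is the sum of the capacities of the pieces it holds. Return as $S_i$ the union of the pieces of $x_i$.

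**Fig. 1.** Rounding the metric relaxation. All capacities $\delta(\cdot)$ are measured in the whole graph $G$.

---

**Theorem 1.** *The algorithm of Figure 1 is deterministic, runs in polynomial time, and returns a multiway cut with $\max_i\delta(S_i)\le(8\ln(n+1)+4)\,B^*$.*

The analysis uses one observation twice. An edge $(u,w)$ has exactly one end in $D(v,r)$ precisely when $r$ lies in the half-open interval between $d(v,u)$ and $d(v,w)$. This interval has length

$$|d(v,u)-d(v,w)|\le d(u,w). \tag{4}$$

**Lemma 1.** *Each ball $D$ found in step 3 contains its region, contains at most one terminal, and has $\delta(D)\le 4B$.*

*Proof.* The ball contains the region because its radius is at least $\frac14$. Its radius is also less than $\frac12$, so any two of its nodes are at distance less than 1, and by (1) they cannot both be terminals. Finally, by the observation and (3),

$$\frac{\delta(D)}4\le\int_0^\infty\delta(D(v,r))\,dr=\sum_{(u,w)\in E}c(u,w)\,|d(v,u)-d(v,w)|\le B. \qquad\square$$

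The next lemma is the standard region growing bound [5, 9], which we prove for completeness.

**Lemma 2.** *The regions partition $V$, and $\sum_P\delta(P)\le 8\ln(n+1)\,kB$.*

*Proof.* Every region contains its center, so step 2 ends with a partition of $V$ into at most $n$ regions.

Fix an iteration, with its set $U$ and center $v$, and let $\rho$ be the minimum ratio found. Write

$$P_r=U\cap D(v,r),\qquad g(r)=c(P_r,U\setminus P_r),\qquad f(r)=\frac Wn+\int_0^r g(t)\,dt.$$

An edge contributes to this integral only if it has both ends in $U$ and at least one end in $P_r$. By (4), it then contributes at most $c(u,w)\,d(u,w)$. Together with (2), this gives

$$f(r)\le\operatorname{vol}_U(P_r)\le W/n+W=(n+1)f(0).$$

By the choice of $\rho$, we have $g(r)\ge\rho\operatorname{vol}_U(P_r)\ge\rho f(r)$ for $0\le r\le\frac14$. The function $f$ is positive, continuous and piecewise linear, with $f'=g$ except at finitely many points. Hence

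$$\frac\rho4\le\int_0^{1/4}\frac{g(r)}{f(r)}\,dr=\ln\frac{f(1/4)}{f(0)}\le\ln(n+1).$$

The chosen region therefore satisfies $c(P,U\setminus P)\le4\ln(n+1)\operatorname{vol}_U(P)$.

Now sum over the iterations. An edge is counted in only one volume, namely when an end of it first leaves $U$. So the volumes add up to at most $n\cdot W/n+W=kB$. An edge between two regions is counted once in $\sum_P c(P,U\setminus P)$ and twice in $\sum_P\delta(P)$, and the bound follows. $\square$

*Proof (of Theorem 1).* There are at most $n$ regions, and each center has at most $n$ distinct balls, so all the steps take polynomial time.

In step 3, the piece $Q$ made from a region $P$ satisfies $P\subseteq Q\subseteq D$ and $\delta(Q)=\min\{\delta(P),\delta(D)\}$. By Lemmas 1 and 2, the pieces have the following properties:

- (a) they cover $V$, and each contains at most one terminal;
- (b) each has capacity at most $4B$;
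- (c) their capacities add up to at most $8\ln(n+1)\,kB$.

For step 4, counting edges on both sides shows that any two sets satisfy

$$\delta(Q)+\delta(Q')=\delta(Q\setminus Q')+\delta(Q'\setminus Q)+2\,c\bigl(Q\cap Q',\,V\setminus(Q\cup Q')\bigr).$$

So if $\delta(Q\setminus Q')>\delta(Q)$, then $\delta(Q'\setminus Q)<\delta(Q')$. Thus each replacement shrinks a piece without raising its capacity and without changing $Q\cup Q'$, and (a)–(c) are preserved. The replacement makes the pair disjoint, and the pair stays disjoint because pieces never grow. After step 4 the pieces therefore partition $V$, and by (a), step 5 returns a multiway cut.

It remains to bound the loads. By (b), each terminal starts with load at most $4B$. By (c), at every moment the least of the $k$ loads is at most $8\ln(n+1)B$. A terminal that receives a further piece therefore has load at most $8\ln(n+1)B+4B$ afterwards. Since $\delta(S_i)$ is at most the load of $x_i$, and $B\le B^*$, the theorem follows. $\square$

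The ratio in Theorem 1 is $O(\log n)$ on every graph, so we recover both parts of the main theorem of [11].

**Theorem 2 (Svitkina and Tardos).** *MIN-MAX MULTIWAY CUT can be approximated in deterministic polynomial time within a factor of $O(\log^3 n)$ on all graphs, and within $O(\log^2 n)$ on graphs that exclude a fixed minor.*

**Remark.** The logarithm comes only from Lemma 2, so the same argument also gives, in expectation, the constant ratio of [1] for graphs excluding a fixed minor $H$. This extension uses the decomposition theorem of Klein, Plotkin and Rao [8] (see also [1]). It states that there is a constant $\gamma$, depending only on $H$, with the following property. Given such a graph, nonnegative edge lengths and $\Delta>0$, one can sample in polynomial time a partition in which any two nodes of a part are at shortest-path distance at most $\Delta$, and an edge of length $\ell$ is cut with probability at most $\gamma\ell/\Delta$.

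Use this partition in place of step 2, with edge lengths $d(u,w)$ and $\Delta=\frac14$, and take any node of a part as its center. Shortest-path distances are at least the distances $d$, so Lemma 1 still holds. By (2), the regions have expected total capacity at most $4\gamma kB$. The proof of Theorem 1 then gives $\mathbb E[\max_i\delta(S_i)]\le(4\gamma+4)B^*$.
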